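# Pricing of Reusable Resources with Unknown Service Time Distributions: Two Units Suffice for a Horizon-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider prices $n$ products that share a reusable resource over $T$ periods. Demand is independent across periods, may vary arbitrarily over time, and has a known lower bound. Service times are independent and identically distributed within each product, but nothing is known about their distributions. We show that if the capacity can hold two requests of any product, a single policy earns at least $\alpha/n$ times the optimal revenue of a provider who knows the distributions and faces the lower-bound demand. The constant $\alpha>0$ is very small but absolute: it does not depend on the horizon, the prices, the capacity or the length of service. The order $1/n$ is best possible. The second unit is also necessary, since with one product and one unit the best ratio is $\Theta(1/\log T)$. When capacity and demand grow with the horizon fixed, we obtain the ratio $1/(20n)$. In the same limit we obtain $1/34$ for any number of single-product resources that compete for customers. No policy can guarantee more than $1/2$ in this limit, even for one product.

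**Keywords:** dynamic pricing; reusable resources; service time ambiguity; competitive analysis; robust optimization

## 1 Introduction

The price of a server or a parking space has to cover the sales that a customer blocks while holding it. When demand changes over time, this cost depends on the whole distribution of the service time. That distribution is hard to obtain, because a long service is observed only after it has already tied up capacity.

Doan et al. (2020) address this difficulty with a finite-horizon model in which acceptance probabilities and service time distributions lie in uncertainty sets. They derive fixed-price policies from a robust deterministic approximation. Their guarantee is asymptotic and comes from treating every request as if it stayed for the maximum time $\tau^{\max}$, so its ratio can be of order $1/\tau^{\max}$. We ask how much of this loss is really caused by not knowing the service time distribution.

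Known distributions admit strong guarantees. Dickerson et al. (2021) and Rusmevichientong et al. (2020) obtain the ratio $1/2$ under time-varying demand, and Feng et al. (2024) obtain a ratio that tends to one as inventories grow. Under stationary demand and a long-run average objective, mean service times are enough (Levi and Radovanović 2010, Elmachtoub and Shi 2023, Balseiro et al. 2025, Aminian et al. 2026). Learning has been studied in stationary systems by Jia et al. (2024) and Zhang and Cheung (2022).

A second literature allows adversarial arrivals. Gong et al. (2022) show that a myopic policy is $1/2$-competitive without using the service time distributions; see Goyal et al. (2020) and Bei et al. (2026) for better ratios. These results fix the expected reward of each resource, so a unit never has to be saved for a customer who pays more. Chen et al. (2026) let rewards vary. Under adversarial arrivals, however, the ratio must then depend on the price range even without reuse (Ball and Queyranne 2009). We know of no earlier constant guarantee for pricing under time-varying demand with an unknown service time distribution.

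Estimating the distribution first and optimizing afterwards does not work here. After $t$ periods and $N$ sales, the provider knows little about stays longer than $t$ or events rarer than $1/N$, and either may determine almost all of the revenue.

We make three contributions.

1. If the capacity can hold two requests of any product, one policy earns an $\Omega(1/n)$ fraction of the informed optimum for all service time distributions (Theorem 2). It needs only a lower bound on demand, and the benchmark is evaluated at that bound. The result is not asymptotic. The same policy approximates the maximin problem of Doan et al. for every service time uncertainty set, given finite price sets and a least element in the demand uncertainty set. Our constant, $2^{-194}$, is not optimized and has only qualitative meaning.
2. In the large-capacity limit with a fixed horizon, the ratio improves to $1/(20n)$. For single-product resources that compete for customers, we obtain $1/34$ regardless of their number (Theorem 1).
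3. The order $1/n$ is optimal. A single unit loses a factor of order $\log T$. Price calendars that sell whenever there is room lose a factor of order $\log(T/C)$ at capacity $C$. Large capacity does not permit a ratio above $1/2$ (Theorem 3).

Section 2 states the model. Section 3 treats the deterministic approximation and the large-capacity limit. Section 4 proves the main theorem, Section 5 gives the worst-case instances, and Section 6 concludes.

## 2 Problem Description and Formulations

There are $C$ units of a resource and $n$ products, and product $i$ requires $c_i\le C$ units. Prices belong to a finite set $\mathcal P\subset[0,\infty)$. In each period $t=1,\dots,T$, the provider posts for each product either a price or the null price, which prevents a sale. The null price is compulsory when fewer than $c_i$ units are free.

At most one request arrives per period, independently across periods. It is for product $i$ with probability $\bar r_i^t$, and then accepts price $p$ with probability $a_i^t(p)$. Payment is made at the sale.

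A job sold in period $t$ with service time $\tau\in\{1,2,\dots,\infty\}$ holds its units in periods $t,\dots,t+\tau-1$. Its completion is observed at the start of period $t+\tau$. The value $\infty$ is only a convenience and has the same effect as $T$. Service times are independent of each other and of demand. For product $i$ they have the tail function
$$\beta_i(k)=\mathbb P(\tau>k),\qquad k=0,1,\dots .$$

The provider knows $T$, $C$, the sizes $c_i$, and nonnegative lower bounds
$$\ell_i^t(p)\le \bar r_i^t\,a_i^t(p). \tag{1}$$
The provider knows nothing about $\boldsymbol\beta=(\beta_1,\dots,\beta_n)$. A policy may randomize and may use the observed history.

Let $Z^H(\boldsymbol a,\boldsymbol\beta)$ be the expected revenue of policy $H$. Let $Z^*(\boldsymbol\beta)$ be the optimal expected revenue when $\boldsymbol\beta$ is known and (1) holds with equality. We call $H$ *$\kappa$-competitive* if
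$$Z^H(\boldsymbol a,\boldsymbol\beta)\ge\kappa Z^*(\boldsymbol\beta)$$
for every $\boldsymbol\beta$ and every demand satisfying (1).

**Remark 1.**

i) Doan et al. maximize the worst case of $Z^H$ over $\boldsymbol a\in\mathcal U^a$ and $\boldsymbol\beta\in\mathcal U^b$. Their Assumption 1 gives $\mathcal U^a$ a pointwise least element $\underline{\boldsymbol a}$. With $\ell=\bar r\,\underline a$, the maximin value is at most $\inf_{\boldsymbol\beta\in\mathcal U^b}Z^*(\boldsymbol\beta)$. A $\kappa$-competitive policy therefore attains a fraction $\kappa$ of the maximin value for every $\mathcal U^b$ simultaneously.

ii) We restrict prices to a finite set and allow acceptance probabilities to depend on time. The admission rule of Doan et al. acts before the current period's completions are seen. That convention is obtained here by replacing $\tau$ with $\min\{\tau+1,\tau^{\max}\}$.

## 3 Deterministic Approximation

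Following Gallego and van Ryzin (1994), we first replace random quantities by their means. Intervals of periods are sets of integers, and there is no demand outside $1,\dots,T$.

A *plan* for one product is an array $u=(u_{tp})\ge0$ with $\sum_pu_{tp}\le1$ for each $t$. Its entries are the probabilities of posting each price. Its sales and revenues are
$$x_t(u)=\sum_p\ell^t(p)u_{tp},\qquad R_t(u)=\sum_pp\,\ell^t(p)u_{tp},\qquad R(u)=\sum_tR_t(u).$$
For a nonincreasing function $b\ge0$, define its *volume* and *load* by
$$|u|=\sum_tx_t(u),\qquad \|u\|_b=\max_t\sum_{s\le t}b(t-s)x_s(u).$$
The set of plans is convex and closed under decreasing entries. If $u$ is supported on an interval of $d$ periods, the maximum is attained inside that interval. Evaluating the sum at its last period gives
$$b(d-1)\,|u|\le\|u\|_b. \tag{2}$$

### 3.1 Deterministic Revenue as an Upper Bound

Let
$$Z(\boldsymbol\beta)=\max\Big\{\sum_iR(u^i):\ \sum_ic_i\sum_{s\le t}\beta_i(t-s)x_s(u^i)\le C\ \text{ for all }t\Big\}, \tag{3}$$
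where $u^i$ is a plan for product $i$. The following bound is standard.

**Proposition 1.** *$Z^*(\boldsymbol\beta)\le Z(\boldsymbol\beta)$.*

**Proof.** Fix a policy and suppose (1) holds with equality. Let $u^i_{tp}$ be the probability that it posts $p$ for product $i$ in period $t$. Its expected revenue is $\sum_iR(u^i)$. A job's service time is independent of the event that it is sold. The left side of the constraint in (3) is therefore the expected occupancy in period $t$, which is at most $C$. □

### 3.2 Planning as the Tail Function Is Revealed

We solve the deterministic problem in a *pool model*. Pool $i$ has capacity $C_i>0$ and supplies one unit-size product with tail function $\beta_i$. Each customer $z$ in a finite set has a period $t(z)$ and receives at most one offer $(i,p)$. That offer results in a sale with probability at least $\ell_z(i,p)$. This covers edge-weighted matching as well as pricing.

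A plan is now an array $(u_{zip})\ge0$ with $u_z:=\sum_{i,p}u_{zip}\le1$. Let $R_z(u)$ be its revenue from customer $z$. We measure the sales of pool $i$ in multiples of $C_i$, so a plan is feasible if its part in each pool $i$ has $\beta_i$-load at most one. We again write $Z(\boldsymbol\beta)$ for the largest feasible revenue. Proposition 1 holds with the same proof.

Let $t_i$ be the first period in which some $\ell_z(i,p)$ is positive, discarding pools that have no such period. A large sample of jobs sold in period $t_i$ would reveal $\beta_i(k)$ at time $t_i+k$. We first assume exactly this information.

**Proposition 2.** *Suppose each $\beta_i$ is positive and $\beta_i(k)$ is disclosed at the start of period $t_i+k$. One can construct a feasible plan $u$, fixing each period's entries at the start of that period, with $R(u)\ge Z(\boldsymbol\beta)/34$. With one pool, $R(u)\ge Z(\boldsymbol\beta)/20$ can be achieved.*

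The construction regards $1/\beta_i$ as a sales budget that grows over time. Growing budgets also appear in Bienkowski et al. (2013). To revise reservations we use free disposal (Feldman et al. 2009) and the rule of charging twice the displaced value (Feigenbaum et al. 2005).

**Proof.** Fix a pool $i$, and suppress its index where possible. Define
$$J_k=\{t:2^k\le t-t_i+1<2^{k+1}\},\qquad B_k=\frac1{\beta(2^k-1)},\qquad b_k=\max\{\beta,1/B_k\}$$
for $k\ge0$. Put $B_{-1}=0$ and $\delta_k=B_k-B_{k-1}$. The function $b_k\ge\beta$ is known when block $J_k$ begins.

*Construction.* Maintain a plan $u$, a number $\phi_{ik}$ for each block and a number $\psi_z$ for each customer, all initially zero. When block $j$ of pool $i$ begins, solve
$$\begin{aligned}\max\quad&\sum_{k\ge j}\Big[R(w^k)-2\phi_{ik}\omega_k-2\sum_z\psi_zw^k_z\Big]\\ \text{s.t.}\quad&\|w^k\|_{b_j}\le\omega_k/4,\quad 0\le\omega_k\le1,\quad\sum_{k\ge j}|w^k|\le\delta_j/2.\end{aligned}\tag{4}$$
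Here $w^k$ is a plan that uses only pool $i$ and block $J_k$. Simultaneous steps of different pools are taken in any order.

Let $w=\sum_kw^k$. Multiply the entries of $u$ in pool $i$ and block $J_k$ by $1-\omega_k$. Then multiply all entries of each customer $z$ by $1-w_z$, and add $w$. Finally set
$$\phi_{ik}\leftarrow(1-\omega_k)\phi_{ik}+R(w^k),\qquad \psi_z\leftarrow(1-w_z)\psi_z+R_z(w).$$

No past period is changed. By induction, $u$ remains a plan and $R_z(u)\le\psi_z$. Also, the part of $u$ in pool $i$ and block $k$ has revenue at most $\phi_{ik}$ and $\beta_i$-load at most $1/4$.

At an optimum of (4), every bracket is nonnegative and $R_z(w)\ge2\psi_zw_z$. Otherwise we could improve the solution by deleting a block or a customer. Hence $\phi_{ik}$ and $\psi_z$ never decrease.

*Feasibility.* In a period of $J_k$, blocks $k$ and $k-1$ each contribute load at most $1/4$. Earlier blocks have total volume at most $B_{k-2}/2$, and their jobs have age above $2^{k-1}$. They contribute at most $1/2$.

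*Revenue.* Let $G$, $F$ and $P$ be the totals, over all steps, of the optimal value of (4), of $\sum_k\phi_{ik}\omega_k$, and of $\sum_z\psi_zw_z$. The added plans have total revenue $G+2F+2P$, and the multiplications remove at most $F+P$. At the end,
$$R(u)\ge G+F+P,\qquad \sum\phi_{ik}=G+F+2P,\qquad\sum\psi_z=G+2F+P. \tag{5}$$

Let $u^{*k}$ be the part of an optimal plan in pool $i$ and block $k$, and put $y_k=|u^{*k}|$. By (2), $y_k\le B_k$ and $\sum_{l<k}y_l\le B_k$. We claim that
$$\sum_{k\ge j}y_k/B_k^2\le3/B_j. \tag{6}$$
Let $\Psi(Y)=3-Y$ for $Y\le1$ and $\Psi(Y)=2/Y$ for $Y\ge1$. For $y,Y\ge0$,
$$\frac{y}{\max\{1,y,Y\}^2}\le\Psi(Y)-\Psi(Y+y).$$
Indeed, for $y,Y\le1$ this is an equality or follows from $s+2/s\le3$ on $[1,2]$. For $Y\ge\max\{1,y\}$ the right side is $2y/(Y(Y+y))\ge y/Y^2$. As $y$ grows beyond $\max\{1,Y\}$, the left side decreases and the right side increases. Taking $y=y_k/B_j$ and $Y=\sum_{j\le l<k}y_l/B_j$, and summing over $k\ge j$, proves (6).

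Now put $\gamma_{jk}=(B_j^2-B_{j-1}^2)/B_k^2\le2B_j\delta_j/B_k^2$, and consider
$$w^k=\gamma_{jk}u^{*k}/12,\qquad\omega_k=2\delta_j/(3B_k).$$
The volume constraint of (4) holds by (6). On lags within $J_k$ we have $\beta\ge1/B_k$, so $b_j\le(B_k/B_j)\beta$ there. Thus $\|w^k\|_{b_j}\le\delta_j/(6B_k)=\omega_k/4$, and this solution is feasible.

Summed over $j\le k$, the $\gamma_{jk}$ total $1$ and the $\omega_k$ total $2/3$. Bounding $\phi$ and $\psi$ by their final values, and summing over all steps, gives
$$G\ge\frac{Z(\boldsymbol\beta)}{12}-\frac43\sum\phi_{ik}-\frac16\sum\psi_z .$$
With (5), this yields $Z(\boldsymbol\beta)\le30G+20F+34P\le34R(u)$.

*One pool.* Use the objective $\sum_k[R(w^k)-\phi_k\omega_k]$, add the constraints $w^k_z\le\omega_k$, and omit the multiplication by $1-w_z$. Then $u$ remains a feasible plan, $\phi_k$ never decreases, and $R(u)=\sum\phi_k=G$. The comparison solution is still feasible because $\gamma_{jk}/12\le\omega_k$. It gives $G\ge Z/12-2G/3$, so $Z\le20G$. □

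### 3.3 Asymptotic Analysis

In the *$\theta$-scaled problem*, capacities are multiplied by $\theta$ and each period contains $\theta$ independent copies of its demand. Different copies may receive different offers. Service times are still counted in whole periods.

**Theorem 1.** *For each instance of the pool model there are policies $H_\theta$, using no prior information on service times, such that*
$$\liminf_{\theta\to\infty}\frac1\theta Z^{H_\theta}(\boldsymbol a,\boldsymbol\beta)\ge\frac{Z(\boldsymbol\beta)}{34}$$
*for every $\boldsymbol\beta$ and every demand above the lower bounds. For the model of Section 2, the same holds with $20n$ in place of $34$.*

**Proof.** For each pool $i$, choose a customer $z$ in period $t_i$ and a price $p$ with $\ell_z(i,p)>0$. Make this offer to $\lfloor\sqrt\theta\rfloor$ copies of $z$ set aside for that pool. Let $\tilde\beta_i$ be the maximum of $1/\theta$ and the empirical tail function of the resulting jobs. If there are no such jobs, take $\tilde\beta_i\equiv1$. Then $\tilde\beta_i(k)$ is known at time $t_i+k$, and $\max_{k\le T}|\tilde\beta_i(k)-\beta_i(k)|=O_{\mathbb P}(\theta^{-1/4})$.

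Apply Proposition 2 to $\tilde{\boldsymbol\beta}$, and put $\theta'=\theta-\theta^{7/8}$. Offer $(i,p)$ to $\lfloor\theta'u_{zip}\rfloor$ further copies of $z$, stopping after $\lfloor\theta'\ell_z(i,p)u_{zip}\rfloor$ sales. For large $\theta$ there are enough copies.

Ignore capacities for the moment. Conditional binomial variance bounds show that revenue is at least $\theta'R(u)-O_{\mathbb P}(\sqrt\theta)$. They also show that the occupancy of pool $i$ in every period is at most $\theta'C_i+O_{\mathbb P}(\theta^{3/4})$. With probability tending to one, enforcing the capacities therefore changes nothing. Scaling down an optimal plan gives $Z(\tilde{\boldsymbol\beta})\ge Z(\boldsymbol\beta)-o_{\mathbb P}(1)$. Since revenue is nonnegative, the first claim follows.

For the model of Section 2, choose a product $i$ uniformly at random and sell only that product, as one pool of capacity $C/c_i$. The $n$ single-product deterministic values sum to at least $Z(\boldsymbol\beta)$. □

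## 4 Data-Driven Policy for Finite Capacity

The convergence in Theorem 1 need not be uniform in $T$ or $\boldsymbol\beta$. With two units, observations come essentially one at a time, and one long job can disable a unit for the rest of the horizon. A uniform guarantee nevertheless holds.

**Theorem 2.** *Let $\alpha=2^{-194}$. In the model of Section 2, suppose $C\ge2c_i$ for all $i$. There is a policy $H$, using no prior information on service times, such that*
$$Z^H(\boldsymbol a,\boldsymbol\beta)\ge\frac\alpha n\,Z(\boldsymbol\beta)$$
*for every $\boldsymbol\beta$ and every demand satisfying (1). If only $C\ge c_i$ is assumed, the same holds with ratio $\alpha/(n\log_2(2T))$. Each decision requires solving polynomially many linear programs of size polynomial in $T$ and $|\mathcal P|$.*

One unit will collect service times. The other will follow plans computed from confidence bands of increasing accuracy. A plan may postpone most of its revenue until after it has been replaced. The key step, Lemma 6, shows that these postponed amounts cancel in a deterministic telescoping sum. Each band therefore needs to be accurate only with constant probability.

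### 4.1 Reduction to Two Slots

Choose a product $i$ uniformly at random and sell only that product. Suppose $C\ge2c_i$; the other case is handled at the end. Form $m=\lfloor C/(2c_i)\rfloor$ pairs of *slots*, each slot holding one job. Assign each period to a uniformly random slot, and post the price chosen by that slot. A busy slot chooses the null price.

A slot that chooses $p$ then sells with conditional probability at least $\ell^t(p):=\ell_i^t(p)/(2m)$. From now on plans refer to these bounds, and $\beta=\beta_i$. Put
$$Z_1=\max\{R(u):\|u\|_\beta\le1\},\qquad Z_0=\max\{R(u):|u|\le1\}.$$
The provider can compute $Z_0$. We assume $Z_0>0$, since otherwise $Z_1=0$.

Take the product-$i$ part of an optimal solution of (3), and multiply its sales by $c_i/C\le1/(2m)$. This gives a plan that is feasible for $Z_1$. Since $mc_i/C\ge1/4$, it suffices to prove that
$$\text{each pair earns at least }2^{-192}Z_1\text{ in expectation.} \tag{7}$$

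We use the following form of the bid-price argument of Rusmevichientong et al. (2020).

**Lemma 1.** *Let $b\ge\beta$ be nonincreasing. Define, backwards in time,*
$$\pi_t=\sum_{s>t}b(s-t)g_s,\qquad g_t=\max_p\ell^t(p)(p-\pi_t)^+,\qquad V_t=\sum_{s\ge t}g_s.$$
*Suppose a slot is idle at time $t_0$. Let it choose a maximizing price whenever it is idle and $g_t>0$, and the null price otherwise. Its expected revenue from $t_0$ onwards is at least $V_{t_0}$. Moreover, $R(u)\le2V_{t_0}$ for every plan on $[t_0,\infty)$ with $\|u\|_b\le1$.*

**Proof.** For the analysis, reveal each service time at the sale. Let $\iota_t\ge t$ be the first period in which the slot is free of all jobs sold before $t$. Consider the revenue earned before $t$ plus $V_{\iota_t}$. This quantity does not change in a busy period.

We have $\mathbb E[V_{t+1}-V_{t+\tau}]=\sum_{s>t}\beta(s-t)g_s\le\pi_t$. In an idle period with sale probability $\lambda$, the expected change is thus at least $\lambda(p-\pi_t)-g_t\ge0$. The quantity is a submartingale, which proves the first claim. For the second,
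$$R(u)\le\sum_{t\ge t_0}g_t+\sum_tx_t(u)\pi_t\le V_{t_0}+\|u\|_bV_{t_0}.\qquad□$$

Call the slots of a pair the *explorer* and the *worker*. Whenever the explorer is idle, it chooses a price maximizing $\ell^t(p)$. We draw an infinite sequence of service times for each slot in advance, and its jobs use them in order. Let $\rho(N)$ be the time at which the explorer's $N$th job is completed, or $\infty$ if this never happens.

For an interval $I$, define
$$v_b(I)=\max\{|u|:u\text{ is supported on }I,\ \|u\|_b\le1\},\qquad v(t)=v_\beta([0,t)).$$
The function $v_b$ is monotone and subadditive in $I$, and nonincreasing in $b$. We also have
$$v(t+1)\le v(t)+1,\qquad\beta(|I|-1)\,v_\beta(I)\le1,\qquad |u|\le v_b(I)\max\{1,\|u\|_b\} \tag{8}$$
for every plan $u$ on $I$. The second inequality is (2), and the third follows by scaling $u$.

**Lemma 2.** *If $h<\infty$ and $v(h)>0$, then $\mathbb P(\rho(N)\ge h)\le2N/v(h)$.*

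**Proof.** Apply Lemma 1 with $b=\beta$, reward one for every sale, and no demand from period $h$ onwards. Then $v(h)\le2V_0$. Backward induction gives $\pi_t\le g_{t+1}+\pi_{t+1}\le1$. The submartingale property therefore holds for the explorer, which always tries to sell.

Stop just after its $N$th sale or at time $h$, whichever comes first. This gives $V_0\le N+V_0\,\mathbb P(\rho(N)<h)$, and the claim follows. □

### 4.2 Confidence Bands

The Kolmogorov distance resolves probabilities only down to order $N^{-1/2}$, whereas we need order $1/N$. We therefore use
$$\operatorname{dist}(b,b')=\sup_k|b(k)^{1/3}-b'(k)^{1/3}|,\qquad b^{[r]}=\max\{0,b^{1/3}+r\}^3.$$

**Lemma 3.** *The empirical tail function $\hat\beta$ of $N$ independent service times satisfies $\mathbb P(\operatorname{dist}(\hat\beta,\beta)>\varepsilon)\le16/(N\varepsilon^3)$.*

**Proof.** Assume $\varepsilon<1$, as the claim is otherwise trivial. We may write $\hat\beta(k)=F(\beta(k))$, where $F$ is the empirical distribution function of $N$ uniform variables. The process $F(y)/y$ is a martingale as $y$ decreases (Shorack and Wellner 1986). It has mean one and variance at most $1/(Ny)$.

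Put $y_l=8^{l-1}\varepsilon^3$ for $l\ge0$. By Doob's inequality, except with probability $\sum_l4^l/(Ny_l)=16/(N\varepsilon^3)$, we have $|F(y)/y-1|\le2^{-l}$ whenever $y_l\le y\le1$. For $y\le1$ in $[y_l,y_{l+1}]$, this gives
$$|F(y)^{1/3}-y^{1/3}|\le y^{1/3}|F(y)/y-1|\le\varepsilon.$$
For $y\le y_0$, both $y$ and $F(y)$ are at most $2y_0\le\varepsilon^3$. □

For the rest of this section, set
$$L=2^{30},\qquad B_j=L^j,\qquad N_j=2^{20}B_j,\qquad\varepsilon_j=(108B_j)^{-1/3}.$$
For $j\ge1$, let $\hat\beta_j$ be the empirical tail function of the explorer's first $N_j$ service times. The *band of level $j$* is
$$\mathbf b_j=(b_j^-,b_j^+)=\big(\hat\beta_j^{[-2\varepsilon_j]},\hat\beta_j^{[2\varepsilon_j]}\big).$$
Level $j$ *starts* at the first time $s_j\ge\rho(N_j)$ with $v_{b_j^+}([0,s_j))\ge B_j/5$. If there is no such time, $s_j=\infty$. The provider can recognize $s_j$ when it occurs. The volume condition keeps levels from advancing too quickly when demand exceeds its lower bound.

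Call level $j$ *accurate* if $\operatorname{dist}(\hat\beta_j,\beta)\le\varepsilon_j$. In that case
$$\beta^{[-3\varepsilon_j]}\le b_j^-\le\beta^{[-\varepsilon_j]}\le\beta\le\beta^{[\varepsilon_j]}\le b_j^+\le\beta^{[3\varepsilon_j]}. \tag{9}$$
Since $(x+y)^3\le4x^3+4y^3$ for $x,y\ge0$, it follows that
$$b_j^+\le4\beta+1/B_j,\qquad\beta\le4b_j^-+1/B_j. \tag{10}$$

For the analysis, define the deterministic times $\sigma_j=\min\{t:v(t)\ge B_j\}$, with $\min\emptyset=\infty$. By (8), $v(\sigma_j)\le B_j+1$, including when $\sigma_j=\infty$. Call level $j$ *good* if it is accurate and $\sigma_{j-1}\le s_j\le\sigma_{j+1}$.

**Lemma 4.**

*i) If $\sigma_{j+1}<\infty$, level $j$ is good with probability at least $1-2^{-8}$.*

*ii) For every $k$, the probability that some level $j>k$ starts before $\sigma_k$ is at most $1/L$.*

**Proof.** i) By Lemma 3, level $j$ is inaccurate with probability at most $1728/2^{20}<2^{-9}$. By Lemma 2, $\rho(N_j)\ge\sigma_{j+1}$ with probability at most $2N_j/B_{j+1}=2^{-9}$. Suppose neither event occurs.

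There is a plan on $[0,\sigma_j)$ with volume $B_j$ and $\beta$-load at most one. By (10), its $b_j^+$-load is at most $5$. Hence $s_j\le\max\{\rho(N_j),\sigma_j\}\le\sigma_{j+1}$. Also $b_j^+\ge\beta$ gives $v(s_j)\ge B_j/5$, so $s_j\ge\sigma_{j-1}$.

ii) Suppose $s_j<\sigma_k$. Since $8B_k\le B_j/5$, there is a plan $u$ on $[0,s_j)$ with $|u|=8B_k$ and $\|u\|_{b_j^+}\le1$. As $v(s_j)<B_k$, (8) gives $\|u\|_\beta>8$.

Let $r=\operatorname{dist}(\hat\beta_j,\beta)$. Then $\beta\le4b_j^++4r^3$, so $8<4+32B_kr^3$. By Lemma 3, this has probability at most $128B_k/N_j$. Summing over $j>k$ proves the claim. □

### 4.3 Blocks and Plans

The blocks of Section 3 are no longer suitable, because the number of observations can double many times inside one of them. We use blocks that depend on the band.

Given a band $\mathbf b=(b^-,b^+)$, call a positive integer $e$ a *cut* if there is a power of two $d\ge1$ dividing $e$ such that
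$$\sum_{l=1}^{e/d}\min\Big\{1,\ b^+(d)\,v_{b^-}\big([(l-1)d,\,ld)\big)\Big\}\le L^3. \tag{11}$$
We also regard $0$ and $\infty$ as cuts. A *block* is an interval $[e,e')$ between consecutive cuts. Narrowing the band decreases the left side of (11), so it can only add cuts.

The next lemma says that blocks are long enough to separate jobs, and that a cut occurs within a bounded number of levels.

**Lemma 5.** *Suppose level $j$ is accurate.*

*i) If $e<e'$ are finite cuts of $\mathbf b_j$ and $e\ge s_j$, then $\beta(e'-e)\le5L^3/B_j$.*

*ii) The band $\mathbf b_j$ has a cut $e_j\in[\sigma_{j+2},\sigma_{j+3}]$ that does not depend on the sample.*

**Proof.** i) Let $d$ and $d'$ witness (11) for $e$ and $e'$. By (8) and (9), the term of (11) for an interval $I$ is at least $\beta(d)v_\beta(I)$. Subadditivity gives $\beta(d)v(e)\le L^3$, and likewise $\beta(d')v(e')\le L^3$. The claim follows because $v(e')\ge v(e)\ge B_j/5$ and $e'-e\ge\min\{d,d'\}$.

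ii) If $\sigma_{j+2}=\infty$, take $e_j=\infty$. Otherwise put $y=B_{j+2}$. Let $d$ be the least power of two with $\beta(d)\le1/(2y)$ or $d\ge\sigma_{j+2}$. Let $e_j$ be the least multiple of $d$ that is at least $\sigma_{j+2}$.

Every interval $I$ of length $d$ has $v_\beta(I)\le4y$. This is clear for $d=1$. For $d>1$, apply (8) to its two halves and use $\beta(d/2)>1/(2y)$. Since $v(e_j-d)<y$, we get $v(e_j)<5y$, and so $e_j<\sigma_{j+3}$.

If $e_j=d$, then (11) holds trivially. Otherwise $\beta(d)\le1/(2y)$, and (10) gives $b_j^+(d)\le2/B_j$. On each interval $I$ in (11) except the last, choose a plan with volume $\min\{B_j,v_{b_j^-}(I)\}$ and $b_j^-$-load at most one. By (10), each of these plans has $\beta$-load at most $5$. Let $u$ be their sum.

In any period, the current and preceding intervals contribute at most $10$ to the load of $u$. All earlier sales have age above $d$. Thus $\|u\|_\beta\le10+|u|/(2y)$, and (8) gives $|u|\le10y+|u|/2$. Hence $|u|\le20y$. The sum in (11) is at most
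$$1+2|u|/B_j\le1+40L^2\le L^3.\qquad□$$

Let $\mathcal K(\mathbf b,B,s)$ be the convex set of plans that

- are supported on $[s,\infty)$ and use only prices in $(Z_0/B^2,Z_0]$;
- have volume at most $B$;
- have $b^+$-load at most one when restricted to any single block of $\mathbf b$.

This set grows when the band narrows, $B$ increases or $s$ decreases. At time $s_j$, the provider computes a plan $q^j$ maximizing $R$ over $\mathcal K_j=\mathcal K(\mathbf b_j,B_j,s_j)$.

We compare $q^j$ with two deterministic objects. First, let
$$\Phi_j=\max\Big\{R(u):u\in\mathcal K\big((\beta^{[-3\varepsilon_j]},\beta^{[3\varepsilon_j]}),\,B_{j-1},\,\sigma_{j+1}\big)\Big\},$$
which is zero when $\sigma_{j+1}=\infty$. Second, let $u^*$ attain $Z_1$. Let $u^j$ be the restriction of $u^*/(4L^2)$ to periods $[\sigma_{j+1},\sigma_{j+2})$ and prices $(Z_0/B_j^2,Z_0]$. Then
$$Z_1\le2L^6Z_0+4L^2\sum_{j\ge5}R(u^j). \tag{12}$$
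To verify (12), we bound the three parts of $u^*$ that the sum omits.

- The part before $\sigma_6$ has volume at most $L^6+1$, and hence revenue at most $(L^6+1)Z_0$.
- The part with prices above $Z_0$ has volume below one, since otherwise scaling it to volume one would contradict the definition of $Z_0$. Its revenue is thus at most $Z_0$.
- The omitted low prices contribute at most $\sum_{j\ge5}2B_{j+2}Z_0/B_j^2\le Z_0$.

Write $u_{<e}$ and $u_{\ge e}$ for the restrictions of a plan to the periods before $e$ and from $e$ onwards.

**Lemma 6.** *If $\sigma_{j+1}<\infty$ and level $j$ is good, then*
$$2R(q^j_{<e_j})\ge\Delta_j:=R(u^j)+\Phi_j-\Phi_{j+1}.$$

**Proof.** Let $f$ attain $\Phi_j$. By (9) and $s_j\le\sigma_{j+1}$, we have $f\in\mathcal K_j$. Also $|f|\le B_j/2$.

Next, $|u^j|\le(B_{j+2}+1)/(4L^2)\le B_j/2$, so (10) gives $\|u^j\|_{b_j^+}\le L^{-2}+1/2\le1$. The plan $u^j$ is supported on $[s_j,e_j)$, and $e_j$ is a cut. Therefore $u^j+q^j_{\ge e_j}$ is a plan that meets all requirements of $\mathcal K_j$ except possibly the volume bound. Its volume is at most $3B_j/2$, so its average with $f$ lies in $\mathcal K_j$. Optimality of $q^j$ gives
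$$2R(q^j)\ge\Phi_j+R(u^j)+R(q^j_{\ge e_j}).$$
Equivalently,
$$2R(q^j_{<e_j})\ge\Phi_j+R(u^j)-R(q^j_{\ge e_j}).$$

Finally, $3\varepsilon_{j+1}\le\varepsilon_j$, so by (9) the band defining $\Phi_{j+1}$ is narrower than $\mathbf b_j$. Since $e_j\ge\sigma_{j+2}$, the plan $q^j_{\ge e_j}$ is feasible for $\Phi_{j+1}$. Hence $R(q^j_{\ge e_j})\le\Phi_{j+1}$. □

### 4.4 Performance of the Policy

At the outset, the worker draws a mode $\xi$ uniformly from $\{*,0,1,\dots,6\}$. In mode $*$ it follows Lemma 1 with $b\equiv1$, and earns at least $Z_0/2$ in expectation.

In any other mode, it *executes level $j$* in period $t$ if $j\ge5$, $j\equiv\xi\pmod7$, $s_j\le t$, and no level above $j+3$ has started by time $t$. At most one level qualifies. If none does, the worker chooses the null price.

Level $j$ is executed as follows, with $\eta=L^{-4}$.

1. At time $s_j$, toss a fair coin to select the odd-numbered or the even-numbered blocks of $\mathbf b_j$. Let $w$ be the restriction of $\eta q^j$ to the selected blocks.
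2. Set $\pi_s=\sum_tb_j^+(t-s)R_t(w)$, summing over the periods $t>s$ in the block of $s$.
3. Divide the prices into the classes $(2^{-l}Z_0,2^{1-l}Z_0]$, $l=1,\dots,60j$. Let $Q_l$ be the volume of $w$ in class $l$. The class *closes* after $\lceil Q_l\rceil$ sales in it under this level.
4. In period $t$, draw price $p$ with probability $w_{tp}$. Choose it if the worker is idle, $p\ge\pi_t$, and its class is open. Otherwise choose the null price.

Whatever the actual demand, level $j\ge5$ makes at most $\eta B_j+60j\le2\eta B_j$ sales. Let $A_j$ be the revenue from those made before $e_j$.

**Lemma 7.** *Let $j\ge5$ and $\sigma_{j+1}<\infty$. Conditional on $\xi\equiv j\pmod 7$, we have $\mathbb E[A_j]\ge\eta\Delta_j/80$.*

**Proof.** Let $I=[\sigma_{j-2},\sigma_{j-1})$. Let $E$ be the event that

- levels $j$ and $j-3$ are good;
- no level above $j+3$ starts before $\sigma_{j+3}$;
- none of the worker's first $B_{j-2}$ service times exceeds $|I|$.

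Subadditivity gives $v_\beta(I)\ge B_{j-1}-B_{j-2}-1\ge B_{j-1}/2$. Hence $\beta(|I|)\le2/B_{j-1}$ by (8). With Lemma 4,
$$\mathbb P(E^c)\le2^{-7}+3/L<0.01.$$

On $E$, the worker executes level $j$ throughout $[s_j,e_j)$. Lower levels stop by time $s_{j-3}\le\sigma_{j-2}$, after fewer than $B_{j-2}$ sales in total. Their jobs are therefore completed by $\sigma_{j-1}\le s_j$.

Let $\mathcal F$ be the history at time $s_j$, including the coin. By Markov's inequality, $\mathbb P(E^c\mid\mathcal F)\le1/4$ with probability at least $0.96$. On this event level $j$ is almost surely good, because goodness is determined by $\mathcal F$. The coin is independent of $q^j$. With probability at least $1/2$, it selects at least half of $R(q^j_{<e_j})$. By Lemma 6, with probability at least $0.4$, level $j$ is good and
$$\mathbb P(E^c\mid\mathcal F)\le1/4,\qquad W:=R(w_{<e_j})\ge\eta\Delta_j/4.$$

Condition on such a history, and write $\bar A=\mathbb E[A_j\mid\mathcal F]$. Give each pair $(t,p)$ with $t<e_j$ the weight $p\,\ell^t(p)w_{tp}$. These weights sum to $W$. Call a pair *obstructed* if, given the state at the start of period $t$, price $p$ would not be chosen under level $j$ when drawn. Then $\bar A$ is at least $W$ minus the expected obstructed weight. There are five possible causes.

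*(a) The price is below $\pi_t$.* Since $e_j$ is a cut and $w$ has $b_j^+$-load at most $\eta$ in each block, this weight is at most
$$\sum_{s<e_j}x_s(w)\pi_s\le\eta\sum_{t<e_j}R_t(w)=\eta W.$$

*(b) The class is closed.* A class that closes before $e_j$ has earned at least half of its entire planned revenue in $w$. The expected weight is at most $2\bar A$.

*(c) The worker holds a level-$j$ job from the same block.* A sale in period $s$ obstructs expected weight at most $\pi_s$ in its block, because $\beta\le b_j^+$. The sale earns at least $\pi_s$. The expected weight is therefore at most $\bar A$.

*(d) The worker holds a level-$j$ job from an earlier block.* That job has outlasted a whole unselected block. By Lemma 5 i), the probability of this in any given period is at most $2\eta B_j\cdot5L^3/B_j=10/L$. The expected weight is at most $10W/L$.

*(e) Level $j$ is not being executed, or the worker holds a job from another level.* This requires $E^c$, so the expected weight is at most $W/4$.

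Adding the five bounds gives $4\bar A\ge(3/4-\eta-10/L)W\ge W/2$. Hence $\mathbb E[A_j]\ge0.4\cdot\eta\Delta_j/32=\eta\Delta_j/80$. □

**Proof of Theorem 2.** Sum over the finitely many $j\ge5$ with $\sigma_{j+1}<\infty$; for larger $j$ we have $u^j=0$. The terms $\Phi_j$ telescope and the last one is zero, so $\sum_j\Delta_j\ge\sum_jR(u^j)$. By Lemma 7 and (12), the worker's expected revenue is at least
$$\frac18\Big(\frac{Z_0}2+\frac{\eta}{80}\sum_{j\ge5}R(u^j)\Big)\ge\frac{Z_1}{2560L^6}\ge2^{-192}Z_1.$$
This proves (7) and the first claim.

If the chosen product has $c_i\le C<2c_i$, use one slot with $\ell^t=\ell_i^t$. Then $Z_1$ is at least half of that product's revenue in (3). Choose uniformly among mode $*$ and the levels $j\ge5$ with $B_{j+1}\le T$. There are at most $\log_2(2T)$ choices. They include every $j\ge5$ with $u^j\ne0$, because $v(t)\le T$.

For level $j$, act as the explorer until $\rho(N_j)$, and then follow Lemma 1 with $b=b_j^+$. If the level is good, $u^j$ is supported on $[\rho(N_j),\infty)$ and has $b_j^+$-load at most one. This choice therefore earns at least $(1-2^{-8})R(u^j)/2$ in expectation. By (12), the slot earns at least $Z_1/(4L^6\log_2(2T))$, which proves the second claim.

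In each period only the assigned slot's decision is needed. There are $O(\log(2T))$ levels. Their starting times, their cuts up to $T$ and their plans are found by polynomially many linear programs of polynomial size. □

## 5 Worst-Case Instances

In the following instances, requests have unit size and demand is known exactly. The bounds compare with the informed optimum $Z^*$, so they are not caused by slack in (3). Parts ii) and iii) use reservation prices that change over time. A *calendar policy* chooses all prices in advance, possibly at random, and posts them whenever there is room.

**Theorem 3.**

*i) For all integers $n\ge2$ and $C\ge1$, there is an instance in which no policy is better than $2/\lfloor n/2\rfloor$-competitive.*

*ii) For $n=1$ and all integers $T\ge C\ge1$, there is an instance in which no calendar policy is better than $24/(1+\lfloor\log_4(T/C)\rfloor)$-competitive. When $C=1$, the bound holds for all policies.*

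*iii) For every $\delta\in(0,1/4]$, there are a single-product instance and finitely many service time distributions with the following property. For every $\theta$, every policy for the $\theta$-scaled problem earns less than $1/2+2\delta$ times the informed optimum under one of these distributions.*

**Proof.** i) All reservation prices equal one. There are $\lfloor n/2\rfloor$ stages, each with two products of its own. A stage consists of $C$ consecutive requests for each of its two products, followed by $2C$ empty periods. In each stage, an independent fair coin gives one product service time $2C$ and the other service time $\infty$.

An informed provider earns at least $C\lfloor n/2\rfloor$. An uninformed provider learns nothing about a stage's coin until its requests have passed. In expectation, half of its jobs therefore stay forever. At most $C$ jobs can do so. Its revenue, averaged over the coins, is at most $2C$.

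ii) One customer arrives in every period $t$, with reservation price $(T+1-t)^{-1/2}$. For $m\in\{1,4,16,\dots\}$ with $Cm\le T$, let $\tau=\infty$ with probability $1/m$ and $\tau=1$ otherwise.

An informed provider can assign $m$ of the last $Cm$ customers to each unit. Each is served with probability at least $(1-1/m)^{m-1}\ge1/3$. Thus $Z^*\ge\sqrt{Cm}/3$.

Fix a calendar whose prices are acceptable to $s\ge1$ customers. The $l$th of them pays at most $(s+1-l)^{-1/2}$, which increases in $l$. The probability of serving that customer is nonincreasing in $l$. These probabilities sum to at most $\min\{s,Cm\}$, since each sale permanently occupies a unit with probability $1/m$. By Chebyshev's sum inequality, revenue is at most $2\min\{s,Cm\}/\sqrt s$. Its ratio to $Z^*$ is at most
$$6\min\Big\{\sqrt{s/(Cm)},\sqrt{Cm/s}\Big\}.$$
These ratios sum to at most $24$ over $m$. The same holds for a random calendar, so the smallest ratio obeys the stated bound.

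When $C=1$, fix the random seed of any policy. It sees the same history for every $m$ until a job stays forever, and it cannot sell afterwards. It is therefore equivalent to a calendar policy.

iii) Let $C=1$ and $M=1/\delta$. Choose an integer $J>1+M/(2\delta)$, and put $\epsilon=\delta/J$. Choose integers $h_j$ with $(1-\epsilon^j)^{h_j}\le\epsilon$, and set $D_0=1$ and $D_j=(h_j+2)D_{j-1}$.

Phase $j=1,\dots,J$ consists of the periods $[2D_{j-1},D_j)$, each with a customer of reservation price $\epsilon^j$. A last customer, with reservation price $M$, arrives in period $2D_J$. Distribution $k\in\{1,\dots,J\}$ is supported on $\{D_0,\dots,D_{k-1},\infty\}$ and has $\mathbb P(\tau\ge D_j)=\epsilon^j$ for $j\le k$.

Under distribution $k$, an informed provider can run each of the $\theta$ units as follows. In phase $j<k$, sell once every $D_{j-1}$ periods, until $h_j$ sales have been made or a job lasts longer than $D_{j-1}$. A unit that is idle when the phase begins earns at least $1-\epsilon$ in expectation. It is idle again by time $2D_j$ with probability at least $1-\epsilon$. After these phases, keep the unit for the last period. The revenue per unit is at least
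$$(1-\epsilon)^J(k-1+M)\ge(1-\delta)(k-1+M).$$

Now fix a policy. The distributions $k\ge j$ cannot be distinguished before time $D_j$. Under all of them, the expected number of sales in phase $j$ has a common value, which we write as $\theta y_j\epsilon^{-j}$.

Under distribution $k$, the expected total number of sales is at most $\theta\epsilon^{-k}$. Phases $k,\dots,J$ therefore earn at most $\theta$. Phase $k$ permanently occupies $\theta y_k$ units in expectation. The policy's revenue per unit is thus at most $\sum_{j<k}y_j+1+M(1-y_k)$.

Suppose it achieves the ratio $1/2+2\delta$ for every $k$. Since $(1/2+2\delta)(1-\delta)\ge1/2+\delta$, rearranging gives
$$My_k\le\frac M2+\sum_{j<k}\Big(y_j-\frac12-\delta\Big).$$
By induction, $y_k\le1/2$ for all $k$. Then $0\le My_J\le M/2-\delta(J-1)<0$, a contradiction. □

**Corollary 1.** *In the model of Section 2 with unit-size requests, the best competitive ratio that holds for all horizons and demands is $\Theta(1/n)$, uniformly over integers $C\ge2$. For $n=1$ and $C=1$, the best ratio over instances with horizon $T\ge2$ is $\Theta(1/\log T)$.*

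**Proof.** Combine Proposition 1, Theorem 2, and parts i) and ii) of Theorem 3. □

## 6 Conclusion and Future Research

For one product with a known demand lower bound and room for two jobs, complete ignorance of the service time distribution costs only a constant factor. With $n$ products sharing the capacity, the factor is of order $n$. Learning during the horizon is essential, since price calendars lose an unbounded factor at every fixed capacity.

Three questions remain. The best large-capacity ratio for one product lies between $1/20$ and $1/2$, and we do not know its value. The constant in Theorem 2 must be improved greatly before that policy has practical use. Finally, our guarantee for competing pools is only asymptotic, and it is open whether two units per pool suffice.
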